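# Exact Minimax and Generically Logarithmic Regret for Online Assortment and Price Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers at most $K$ of $N$ items, at prices of its choice, to each of $T$ buyers. The buyers follow a multinomial logit model whose base utilities and price sensitivities are unknown linear functions of $d$-dimensional stochastic features. Erginbas, Courtade and Ramchandran (2025) proved regret $\widetilde O(d\sqrt{KT}/L_0)$, where $L_0$ is the smallest price sensitivity. Zhang et al. (2026) improved this to $\widetilde O(\sqrt{dT\log N}/L_0)$. We give one polynomial-time algorithm with two stronger guarantees. Its worst-case regret is
$$O\Big(\sqrt{dT\min\{d,\log(eN/K)\}}\,/L_0\Big)$$
plus an initialization cost logarithmic in $T$, and a lower bound matches this rate up to a universal constant when $N\ge2K$. Moreover, if the item features are i.i.d. and $K,d\ge2$, then for every feature distribution its regret is $O(\log T)$ at Lebesgue-almost every parameter. No policy has regret $o(\log T)$ on a parameter set of positive measure.

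## 1 INTRODUCTION

An online retailer decides both which products a visitor sees and what they cost. The two decisions interact, because the displayed products compete for a single purchase. When demand is unknown, they also determine what the retailer learns.

Erginbas et al. (2025) formulated this problem for the contextual multinomial logit (MNL) model. For stochastic features and large $T$, their main theorem bounds the regret by
$$C\,\frac{\log K}{L_0}\,d\sqrt{KT\log T\log(T/d)}.$$
The best later bound that we know of is $\widetilde O(\sqrt{dT\log N}/L_0)$, due to Zhang et al. (2026), where $\widetilde O$ hides logarithms of $T$ and $K$.

We answer two questions that these results leave open. The first is the exact worst-case rate. The second is whether growth like $\sqrt T$ is typical. We show that it is not: under the assumptions of Erginbas et al., with $K,d\ge2$, almost every instance can be learned with logarithmic regret.

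### 1.1 Overview of Our Algorithm

The algorithm works in epochs of doubling length and keeps its parameter estimate fixed within an epoch. In each round it forms the *greedy* offer, which is optimal under the estimate. It also forms a *challenger*, which consists of the $K$ items with the largest score after a quadratic exploration bonus is added. It then plays either the greedy offer or one of two *hybrids*, in which half of the greedy offer is replaced by challenger items.

Hybrids remove the dependence on $K$. When $K$ is large, the no-purchase option can be rare at optimal prices, so comparisons with it carry little information. A hybrid compares new items directly with the incumbents. Logarithms of $T$ are removed by a potential argument that charges only $O(d)$ to each dyadic block of rounds.

The logarithmic guarantee rests on two facts. First, the optimal price of an item depends on the items shown beside it, so random competitors vary its price at no cost. Second, near-ties between items are rare at almost every parameter, whatever the feature distribution.

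### 1.2 Our Contributions

Throughout, $\Lambda:=\min\{d,\log(eN/K)\}$.

- *Worst-case upper bound.* The regret is $O(\sqrt{d\Lambda T}/L_0)$ plus an initialization cost (Theorem 4.1). The leading term has no hidden logarithm and does not increase with $K$.
- *Logarithmic upper bound.* The same algorithm, with the same tuning, has regret $O(\log T)$ at almost every parameter (Theorem 4.2). We assume no margin condition, density or gap.
- *Matching lower bounds.* The worst-case rate is optimal up to a universal constant for $N\ge2K$ (Theorem 4.3). The logarithmic rate is optimal at almost every parameter (Theorem 4.4).

**Remark 1.1.** We keep the normalization $\|\theta^*\|\le1$ of Erginbas et al., whereas Zhang et al. also track a general radius. We use independence across rounds in every epoch, whereas Erginbas et al. need it only during initialization. Our comparisons concern the stochastic model in which their main theorem is stated.

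### 1.3 Related Works

| | Upper bound (leading term) | Lower bound | At almost every parameter |
|---|---|---|---|
| Erginbas et al. (2025) | $\widetilde O(d\sqrt{KT}/L_0)$ | $\Omega(d\sqrt T/L_0)$, $N=\Theta(K2^d)$ | – |
| Zhang et al. (2026) | $\widetilde O(\sqrt{dT\log N}/L_0)$ | $\Omega(\sqrt{dT})$ | – |
| This paper | $O(\sqrt{d\Lambda T}/L_0)$ | $\Omega(\sqrt{d\Lambda T}/L_0)$, $N\ge2K$ | $\Theta(\log T)$ |

**Contextual Bandits.** Two of our tools come from this literature. Xu and Zeevi (2020) used squared confidence widths as bonuses, together with potentials averaged over contexts. Quadratic bonuses also appear in *Linear Contextual Bandits with Quasi-Optimism* (2026). Comparing true and estimated gaps from one epoch to the next follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022). Logarithmic regret is known when margin and diversity conditions are assumed (Goldenshluger and Zeevi, 2013; Bastani et al., 2021; Papini et al., 2021). We derive such conditions from the model.

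**Dynamic Assortment Selection.** Chen et al. (2020), Oh and Iyengar (2021) and Lee and Oh (2024) study contextual MNL bandits with given prices. Centering features at their mean under the choice probabilities, as we do, is a device of Lee and Oh. Our estimation lemma is an in-expectation relative of the fixed-direction bounds of Li et al. (2017) and Zhang et al. (2026).

**Dynamic Pricing.** Broder and Rusmevichientong (2012) separated a general $\sqrt T$ regime from a well-separated $\log T$ regime. Xu and Wang (2021) obtained logarithmic regret for one product with a known noise law. For several products with unknown sensitivities, Javanmard et al. (2020) and Perivier and Goyal (2022) proved bounds of order $\sqrt T$, up to logarithms.

## 2 PROBLEM DEFINITION

**Notation.** For $a\in\mathbb R^N$, let $a(S)=\sum_{i\in S}a_i$, and let $\operatorname{top}(a)$ be the sum of the $K$ largest entries. We write $\|y\|_A^2=y^\top Ay$. The letters $c,C$ denote positive universal constants whose values may change.

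In round $t$ the seller sees $X_t=(x_{t1},\dots,x_{tN})$ with $x_{ti}\in\mathbb R^d$. It chooses an offer $a_t=(S_t,p_t)$ with $|S_t|\le K\le N$ and real prices. It then observes the purchase $i_t\in S_t\cup\{0\}$, where $0$ means no purchase.

We drop $t$ when a single context is discussed. For $\theta=(\psi,\phi)\in\mathbb R^{2d}$, put
$$\alpha_i^\theta=\langle\psi,x_i\rangle,\qquad \beta_i^\theta=\langle\phi,x_i\rangle,\qquad z_i(p)=(x_i,-px_i),\qquad z_0=0 .$$

**Assumption 2.1 (MNL choice).** The buyer selects $i\in S\cup\{0\}$ with probability $q_i(a;\theta^*)$, where $q_i(a;\theta)\propto\exp\langle\theta,z_i(p_i)\rangle$ and $\theta^*=(\psi^*,\phi^*)$ is unknown.

**Assumption 2.2 (Bounds).** $\|\theta^*\|\le1$, and almost surely $\|x_{ti}\|\le1$ and $\langle\phi^*,x_{ti}\rangle\ge L_0>0$.

**Assumption 2.3 (Stochastic features).** The contexts $X_t$ are i.i.d. with unknown law, and $\mathbb E[x_{t1}x_{t1}^\top]\succeq\sigma_0I$ with $\sigma_0>0$.

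The seller knows $T$, $L_0$ and $\sigma_0$. Assumption 2.3 allows any dependence among the items of one round. We say that the *items are i.i.d.* if, in addition, $x_{t1},\dots,x_{tN}$ are independent with a common law $\mathcal D$. This is the setting of Erginbas et al.

The expected revenue of $a=(S,p)$ is $R(a;\theta)=\sum_{i\in S}p_iq_i(a;\theta)$. The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\mathrm{reg}_t,\qquad \mathrm{reg}_t=\max_aR_t(a;\theta^*)-R_t(a_t;\theta^*).$$

## 3 ASSORTMENT AND PRICE OPTIMIZATION

Fix a context and a parameter $\theta$ with all $\beta_i^\theta>0$. Let $R^\theta>0$ be the unique solution of
$$B=\operatorname{top}\Big(\big(e^{\alpha_i^\theta-1-\beta_i^\theta B}/\beta_i^\theta\big)_{i\le N}\Big).\tag{1}$$
Define the prices, weights and scores
$$p_i^\theta=R^\theta+1/\beta_i^\theta,\qquad w_i^\theta=e^{\alpha_i^\theta-1-\beta_i^\theta R^\theta},\qquad v_i^\theta=w_i^\theta/\beta_i^\theta .$$
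Let $S^\theta$ consist of the $K$ items with the largest scores, with ties broken by index. Put
$$Z^\theta=1+w^\theta(S^\theta),\qquad G^\theta(S)=\operatorname{top}(v^\theta)-v^\theta(S)\ge0.$$

The optimality of $(S^\theta,p^\theta)$ is classical (Wang, 2012; Erginbas et al., 2025). We need it in the form of an identity.

**Proposition 3.1.** Let $\chi(\tau)=1-(1+\tau)e^{-\tau}\ge0$. For any offer $a=(S,p)$, with $\tau_i=\beta_i^\theta(p_i-p_i^\theta)$,
$$R^\theta-R(a;\theta)=q_0(a;\theta)\Big[G^\theta(S)+\sum_{i\in S}v_i^\theta\chi(\tau_i)\Big].$$
In particular, $(S^\theta,p^\theta)$ is optimal and earns $R^\theta$.

*Proof.* Item $i$ has MNL weight $w_i^\theta e^{-\tau_i}$, so the left side equals $q_0\,[R^\theta-\sum_{i\in S}(p_i-R^\theta)w_i^\theta e^{-\tau_i}]$. Substitute $p_i-R^\theta=(1+\tau_i)/\beta_i^\theta$ and $R^\theta=\operatorname{top}(v^\theta)$. ∎

From now on $\alpha_i,\beta_i,w_i,v_i,R,Z,G,S^*,p_i^*$ refer to $\theta^*$. Hats refer to an estimate $\hat\theta$.

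## 4 ONLINE LEARNING

### 4.1 MLE for Multinomial Logistic Regression

The Hessian of $-\log q_i(a;\theta)$ in $\theta$ does not depend on $i$. It is the covariance matrix $H(a;\theta)$ of the chosen feature vector, so
$$u^\top H(a;\theta)u=\min_{\mu\in\mathbb R}\sum_{i\in S\cup\{0\}}q_i(a;\theta)\big(\langle u,z_i(p_i)\rangle-\mu\big)^2.\tag{2}$$
For a small universal constant $c_0$ and a large one $C_0$, set
$$P=\frac{7+2\log K}{L_0},\qquad\rho=\frac{c_0}{P^3\sqrt d},\qquad\lambda=\Big(\frac{4d}{\rho}\Big)^2,\qquad T_0=\Big\lceil\frac{C_0\lambda\log(2dT)}{\sigma_0^2}\Big\rceil .$$
Let $\theta_0$ be a pilot estimate, and let $\ell_m$ be the negative log-likelihood of the purchases in epoch $m$ alone. The next estimate is
$$\hat\theta_{m+1}=\arg\min_{\|\theta-\theta_0\|\le\rho/2}\Big\{\ell_m(\theta)+\frac\lambda2\|\theta-\theta_0\|^2\Big\}.\tag{3}$$

### 4.2 Algorithm

Fix $\hat\theta$ and a context, and let $\hat a=(\hat S,\hat p)$ be the greedy offer. Item $j$ can be offered at the price $\hat p_j+k/\hat\beta_j$, where $k=0$ is the regular price and $k=1$ is a probe. Put
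$$z_{jk}=z_j(\hat p_j+k/\hat\beta_j),\qquad\bar z=\frac1{\hat Z}\sum_{i\in\hat S}\hat w_iz_{i0},\qquad y_{jk}=z_{jk}-\bar z .$$
For $A\succeq0$, the bonus of item $j$ is
$$g_j(A)=\max_{k\in\{0,1\}}\big\{\hat w_j\|y_{jk}\|_A^2-k\hat v_j\big\}\ge0,\tag{4}$$
and $k_j$ denotes a maximizer. The *challenger* $S^\dagger$ consists of the $K$ items with the largest $\hat v_j+g_j(A)$.

Take a bijection $\pi:\hat S\to S^\dagger$ that fixes every common item. List $\hat S$ in decreasing order of $\hat w_i$, and deal its items alternately into $J_1$ and $J_2$. Let $a^0=\hat a$. For $l=1,2$, the *hybrid* $a^l$ is obtained from $\hat a$ by replacing each $i\in J_l$ with $j=\pi(i)$ at the price $\hat p_j+k_j/\hat\beta_j$. Each hybrid has $K$ distinct items.

> **Algorithm 1 (HAP: Hybrid Assortments and Prices)**
>
> 1. For $T_0$ rounds, offer item 1 alone at a price drawn uniformly from $\{0,1\}$. Let $\theta_0$ be the MLE over the unit ball, and set $\hat\theta_1=\theta_0$.
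> 2. For epochs $m=1,2,\dots$, until $T$ rounds have been played in total:
>    - Set $n_m=2^m$, $\eta_m=L_0^{-1}\sqrt{\Lambda/(dn_m)}$ and $V_1=\lambda I$.
>    - For $s=1,\dots,n_m$: observe the context and form $a^0,a^1,a^2$ from $\hat\theta_m$ and $A_s=\eta_m sV_s^{-1}$. Play one of the three uniformly at random, call it $a_s$, and set $V_{s+1}=V_s+H(a_s;\hat\theta_m)$. (If some $\hat\beta_i\le0$, offer nothing.)
>    - Compute $\hat\theta_{m+1}$ by (3).

**Computational Complexity.** A round requires one solution of the monotone scalar equation (1), one sort, and $O(Nd^2+d^3)$ further operations. There are $O(\log T)$ convex programs in total. We treat these computations as exact.

### 4.3 Regret Analysis

**Theorem 4.1.** Under Assumptions 2.1–2.3, for all $d\ge1$, $1\le K\le N$ and $T\ge1$, Algorithm 1 satisfies
$$\mathcal R_T\le\frac C{L_0}\sqrt{dT\min\Big\{d,\log\frac{eN}K\Big\}}+\frac{Cd^3P^7}{\sigma_0^2}\log(2dT).$$

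*Proof.* (Sketch) We measure the quality of an estimate by how much it distorts the gaps $G(S)$ and the prices. Call the expected distortion in epoch $m$ $D_m$. The regret of the epoch is $O(n_mD_m+\eta_mdn_m)$. The offers within an epoch do not depend on its purchases, so the estimation error has light tails in each fixed direction. Selecting $K$ of $N$ such errors costs a factor $\Lambda$. This yields $D_{m+1}\le D_m/2+O(\sqrt{d\Lambda/n_m}/L_0)$. Appendix A gives the full proof. ∎

### 4.4 Logarithmic Regret at Almost Every Parameter

**Theorem 4.2.** Suppose Assumptions 2.1–2.3 hold, the items are i.i.d. with any law $\mathcal D$, and $K,d\ge2$. Fix $\phi^*$. For Lebesgue-almost every $\psi^*$ with $\|(\psi^*,\phi^*)\|\le1$, there is a finite $C_*$, independent of $T$, such that Algorithm 1 satisfies
$$\mathcal R_T\le C_*\log T\qquad\text{for all }T\ge2.$$

*Proof.* (Sketch) After a change of variables, the parameters at which two items tie form a hyperplane. The maximal theorem, applied to the average surface measure of these hyperplanes, gives a margin condition almost everywhere. The Fisher information of the optimal policy is also nonsingular almost everywhere. The bonuses then have size $n_m^{-1/2}$ and the regret is quadratic in them, so each epoch costs $O(1)$. Appendix B gives the full proof. ∎

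The constant $C_*$ depends on the instance and may be very large. Theorem 4.1 continues to hold on every instance.

### 4.5 Regret Lower Bounds

**Theorem 4.3.** Let $N\ge2K$, $d\ge2$, $L_0\le1/2$ and $T\ge d^3$. For every policy there is an instance with i.i.d. items, satisfying Assumptions 2.1–2.3 with $\sigma_0=1/(2d)$, on which
$$\mathcal R_T\ge c\sqrt{d\Lambda T}/L_0 .$$

*Proof.* (Sketch) Base utilities are small random linear functions of random sign vectors. The best $K$ items exceed the average by order $\sqrt{d\Lambda/T}$, and no policy captures more than a small fraction of this. See Appendix C. ∎

So for $N\ge2K$, $d\ge2$, $L_0\le1/2$ and $\sigma_0\le1/(2d)$, the minimax regret is $\Theta(\sqrt{d\Lambda T}/L_0)$ once $T$ exceeds a polynomial in $d$, $P$ and $1/\sigma_0$.

**Theorem 4.4.** Fix a context law, and fix a policy for each horizon $T$. Among the parameters that satisfy Assumption 2.2, those with $\mathcal R_T=o(\log T)$ form a Lebesgue-null set.

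*Proof.* (Sketch) Rescaling $\phi^*$ by a factor $1+\Theta(t^{-1/2})$ cannot be detected in $t$ rounds, yet it moves every optimal price. We integrate this two-point bound over the parameter set, in the spirit of Rissanen (1984). See Appendix D. ∎

## 5 CONCLUSION

With stochastic features, joint assortment selection and pricing has minimax regret $\Theta(\sqrt{dT\min\{d,\log(eN/K)\}}/L_0)$. With i.i.d. items and $K,d\ge2$, its regret at almost every parameter is of order $\log T$. One index-based algorithm attains both rates. We have not optimized the initialization cost, and we do not claim that the worst-case rate is tight when $N<2K$.

## A Proof of Theorem 4.1 (Worst-Case Upper Bound)

We state seven lemmas and deduce the theorem from them. Their proofs follow in Section A.1. The constants $C$ in Lemmas A.2–A.7 are uniform over all sufficiently small $c_0$. All maxima over $S$ range over sets of size exactly $K$.

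**Lemma A.1 (Initialization).** With probability at least $1-1/T$, $\|\theta_0-\theta^*\|\le\lambda^{-1/2}$.

We condition on such a $\theta_0$. Since $\lambda^{-1/2}\le\rho/4$, every $\hat\theta_m$ lies in $\mathcal B=\{\theta:\|\theta-\theta^*\|\le\rho\}$. Write $\tau_j^\theta=\beta_j(p_j^\theta-p_j^*)$.

**Lemma A.2 (Local bounds).** Let $\theta\in\mathcal B$ and $h=\|\theta-\theta^*\|$.

(a) $L_0/2\le\beta_i^\theta\le2$, $w_i^\theta\le e$, $R^\theta/Z^\theta\le2/L_0$, and $0<p_i^\theta+k/\beta_i^\theta\le P-1$ for $k\in\{0,1\}$.

(b) If $v_j^\theta\le v_i^\theta$, then $w_j^\theta\le e^4w_i^\theta$. At $\theta^*$, all $i,j$ satisfy $R|\beta_i-\beta_j|\le2+|\log(v_i/v_j)|$.

(c) For an offer $a$ with prices in $[0,P-1]$, both $q_i(a;\theta)$ and $H(a;\theta)$ are within a factor $e^{\pm2Ph}$ of their values at $\theta^*$.

(d) $|\beta_i^\theta/\beta_i-1|\le Ph$. Each of $|R^\theta-R|$, $|\tau_i^\theta|$, $|\log(w_i^\theta/w_i)|$ and $|\log(v_i^\theta/v_i)|$ is at most $5P^2h$. Hence sensitivities, weights and scores change by a factor of at most 2, and $Z/C\le Z^\theta\le CZ$.

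Define the *distortion* of $\theta$ at a context by
$$\mathcal E(\theta)=\max_S\Big\{|G^\theta(S)-G(S)|+\sum_{j\in S}v_j(\tau_j^\theta)^2-\tfrac12G(S)\Big\}.$$
It is nonnegative, as the choice $S=S^*$ shows.

Fix an epoch, with estimate $\hat\theta$, length $n=2^m$ and parameter $\eta$. In Lemmas A.3–A.7, expectations are conditional on the history before this epoch.

A *proposal* $\gamma$ is a set $S$ of size $K$ together with flags $k_j\in\{0,1\}$ for $j\in S$. Put
$$\operatorname{cost}(\gamma)=\frac1{\hat Z}\Big[\hat G(S)+\sum_{j\in S}k_j\hat v_j\Big],\qquad M(\gamma)=H(\hat a;\hat\theta)+\frac1{\hat Z}\sum_{j\in S}\hat w_jy_{jk_j}y_{jk_j}^\top .$$
By (4), the challenger $\gamma^\dagger$ attains the maximum in
$$\Phi(A,X):=\max_\gamma\big\{\operatorname{tr}(AM(\gamma))-\operatorname{cost}(\gamma)\big\}=\operatorname{tr}\big(AH(\hat a;\hat\theta)\big)+\frac1{\hat Z}\max_S\Big\{\sum_{j\in S}g_j(A)-\hat G(S)\Big\}.\tag{5}$$
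The function $\Phi$ is nondecreasing in $A$. The no-purchase term of the covariance gives $H(\hat a;\hat\theta)\succeq\bar z\bar z^\top/\hat Z$. Therefore
$$\Phi(A,X)\ge\operatorname{tr}\big(AH(\hat a;\hat\theta)\big)\ge\|\bar z\|_A^2/\hat Z\ge0.\tag{6}$$

**Lemma A.3 (Hybrids).** We have $H(a^l;\hat\theta)\preceq4M(\gamma^\dagger)$ for each $l$, and $M(\gamma^\dagger)\preceq C\sum_{l=0}^2H(a^l;\hat\theta)$. Each $a^l$ has regret at most $C[\mathcal E(\hat\theta)/Z+\operatorname{cost}(\gamma^\dagger)]$.

Let $V=V_{n+1}$ and $A=\frac12\eta nV^{-1}$. Let $X$ be a fresh context, independent of everything else.

**Lemma A.4 (Design).** $\mathbb E\sum_{s\le n}\operatorname{cost}(\gamma_s^\dagger)\le C\eta dn$ and $\mathbb E\,\Phi(A,X)\le C\eta d$.

The *design* of the epoch consists of its contexts and its random choices among $a^0,a^1,a^2$. It determines all offers of the epoch and the matrix $V$. Given the design, the purchases are independent. Let $\theta'$ be the estimate (3), and let $\xi=\theta'-\theta^*$.

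**Lemma A.5 (Estimation).** Condition on the design and on $X$, and let $\zeta_j=\max_k|\langle\xi,y_{jk}\rangle|/\|y_{jk}\|_{V^{-1}}$, with $0/0=0$. Then:

- $\mathbb E\|\xi\|_V^2\le Cd$;
- $\mathbb E\langle\xi,y\rangle^2\le C\|y\|_{V^{-1}}^2$ for every fixed $y$, so that $\mathbb E\zeta_j^2\le C$;
- $\mathbb E\operatorname{top}((\zeta_j^2)_j)\le CK\Lambda$.

The next lemma is deterministic. It shows that a common shift $\bar\delta$ in the utility errors does little harm.

**Lemma A.6 (Stability).** Let $\theta'=\theta^*+\xi\in\mathcal B$ and $|\bar\delta|\le P\rho$. Put
$$\delta_j=\langle\xi,z_j(p_j^*)\rangle,\qquad b_j=\beta_j^{\theta'}/\beta_j-1,\qquad\varepsilon_j=v_j\big(|\delta_j-\bar\delta|+b_j^2\big),$$
and $\Xi=\max_S\{\varepsilon(S)-G(S)/20\}$. Then $\mathcal E(\theta')\le C_1(\Xi+|\bar\delta|/L_0)$ for a universal constant $C_1$.

**Lemma A.7 (Contraction).**
$$\mathbb E\frac{\mathcal E(\theta')}Z\le\frac12\,\mathbb E\frac{\mathcal E(\hat\theta)}Z+C\Big(\eta d+\frac\Lambda{\eta nL_0^2}\Big).$$

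We now deduce the theorem. Let $D_m=\mathbb E[\mathcal E(\hat\theta_m)/Z]$ and $e_m=\sqrt{d\Lambda/n_m}/L_0$. Then $\eta_md=\Lambda/(\eta_mn_mL_0^2)=e_m$.

Lemma A.2 gives $\mathcal E\le CR$ on $\mathcal B$, so $D_1\le C/L_0\le Ce_1$. Lemma A.7 gives $D_{m+1}\le D_m/2+Ce_m$. Since $e_{m+1}=e_m/\sqrt2$, induction yields $D_m\le Ce_m$.

By Lemmas A.3 and A.4, epoch $m$ has regret at most $Cn_me_m$. Truncating the last epoch only lowers its regret. Summing over epochs gives $C\sqrt{d\Lambda T}/L_0$.

All prices are nonnegative, so any round has regret at most $R\le P$. Initialization and its failure event therefore add at most $P(T_0+1)$. ∎

### A.1 Proofs for Technical Lemmas

We use two standard inequalities.

- *Matrix Chernoff* (Tropp, 2012). Consider independent positive semidefinite $2d\times2d$ matrices of norm at most $B$, whose sum has mean $\succeq\mu I$. The sum is $\succeq\mu I/2$ with probability at least $1-2de^{-\mu/(8B)}$.
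- *Vector Hoeffding* (Pinelis, 1994). A sum of $n$ independent centered Euclidean vectors of norm at most $B$ has norm above $u$ with probability at most $2e^{-u^2/(2nB^2)}$.

**Proof of Lemma A.1.** During initialization, $\|z\|^2\le2$ and
$$\mathbb E zz^\top=\begin{pmatrix}1&-1/2\\-1/2&1/2\end{pmatrix}\otimes\mathbb E x_1x_1^\top\succeq\frac{\sigma_0}6I .$$
On the unit ball the variance of the purchase indicator is at least $1/10$. By matrix Chernoff, with probability at least $1-1/(2T)$ the negative log-likelihood is $c\sigma_0T_0$-strongly convex there. By vector Hoeffding, with probability at least $1-1/(2T)$ its gradient at $\theta^*$ has norm at most $C\sqrt{T_0\log(2T)}$. Hence $\|\theta_0-\theta^*\|\le C\sigma_0^{-1}\sqrt{\log(2T)/T_0}$. This is at most $\lambda^{-1/2}$ when $C_0$ is large. ∎

**Proof of Lemma A.2.** (a) We have $|\alpha_i^\theta|\le2$ and $|\beta_i^\theta-\beta_i|\le\rho\le L_0/2$. This gives the first two claims. The third follows from $R^\theta=\sum_{S^\theta}w_i^\theta/\beta_i^\theta$. With $y=L_0R^\theta/2$, the same identity gives $1\le Ke^{1-y}/y$. Hence $y\le1+\log K$, which bounds the prices. In particular, all feature vectors $z$ at these prices have norm at most $P$.

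(b) If $\beta_j^\theta\le\beta_i^\theta$, then $w_j^\theta=\beta_j^\theta v_j^\theta\le w_i^\theta$. Otherwise $w_j^\theta/w_i^\theta\le e^{\alpha_j^\theta-\alpha_i^\theta}\le e^4$. For the second claim, assume $\beta_j\ge\beta_i$. Then
$$\log(v_i/v_j)=\alpha_i-\alpha_j+(\beta_j-\beta_i)R+\log(\beta_j/\beta_i)\ge(\beta_j-\beta_i)R-2 .$$

(c) Utilities change by at most $Ph$, so probabilities change by a factor within $e^{\pm2Ph}$. Now apply (2).

(d) Apply (c) to the two optimal offers. This gives $R^\theta/R\in[e^{-2Ph},e^{2Ph}]$, and so $|R^\theta-R|\le3P^2h$. The other bounds follow from the definitions, using $1/L_0\le P$ and $P\ge7$. Finally, (b) gives $w^\theta(S^\theta)\le\operatorname{top}(w^\theta)\le e^4w^\theta(S^\theta)$, which compares $Z^\theta$ with $Z$. ∎

**Proof of Lemma A.3.** Let $Z_l$ be the MNL denominator of $a^l$ under $\hat\theta$. For $l=1,2$, let $U_l=1+\hat w(\hat S\setminus J_l)$ be the retained weight.

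Alternate dealing gives $|\hat w(J_1)-\hat w(J_2)|\le e$, so $U_l\ge\hat Z/4$. Also $\hat v_{\pi(i)}\le\hat v_i$, so $\hat w_{\pi(i)}\le e^4\hat w_i$ by Lemma A.2(b). A probe multiplies a weight by $1/e$. Hence $\hat Z/4\le Z_l\le e^4\hat Z$.

Fix a vector $u$. Let $Q_l=Z_l\,u^\top H(a^l;\hat\theta)u$, and let $\mu_l$ be the minimizer in (2) for $a^l$. In particular $\mu_0=\langle u,\bar z\rangle$. Using $\mu_0$ in (2) for $a^l$ gives $Q_l\le\hat Z\,u^\top M(\gamma^\dagger)u$. This proves the first claim.

The retained options, including no purchase, occur in both $Q_0$ and $Q_l$ with the same weights. Thus $U_l(\mu_l-\mu_0)^2\le2Q_0+2Q_l$, and
$$\sum_{j\in\pi(J_l)}\hat w_j\langle u,y_{jk_j}\rangle^2\le2eQ_l+2e^4\hat Z(\mu_l-\mu_0)^2\le C(Q_0+Q_l).$$
Summing over $l=1,2$ proves the second claim.

Let $S$ be the assortment of $a^l$. Its true no-purchase probability is at most $2/Z_l\le C/Z$. The normalized price deviation of an item is $\tau_j^{\hat\theta}$, plus $\beta_j/\hat\beta_j\le2$ if the item is probed. On $[-1,\infty)$ we have $\chi(\tau)\le e\tau^2/2$. By Proposition 3.1, the regret is at most
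$$\frac CZ\Big[G(S)+\sum_{j\in S}v_j(\tau_j^{\hat\theta})^2+\sum_{j\in S^\dagger}k_j\hat v_j\Big].$$
By the definition of $\mathcal E$, the first two terms sum to at most $2\hat G(S)+2\mathcal E(\hat\theta)$. Finally, $\hat G(S^\dagger)=\sum_{i\in\hat S}(\hat v_i-\hat v_{\pi(i)})$ has nonnegative terms, and $\hat G(S)$ is a partial sum of them. So
$$\hat G(S)\le\hat G(S^\dagger).\tag{7}$$
This proves the third claim. ∎

**Proof of Lemma A.4.** For the analysis, let the epoch continue indefinitely with the same $\hat\theta$ and $\eta$. Write
$$M_s=M(\gamma_s^\dagger),\qquad H_s=H(a_s;\hat\theta),\qquad f_s=\mathbb E\operatorname{tr}(V_s^{-1}M_s).$$
Since $\Phi\ge0$ and costs are nonnegative, (5) gives
$$\mathbb E\operatorname{cost}(\gamma_s^\dagger)\le\eta sf_s,\qquad\mathbb E\,\Phi(A_s,X_s)\le\eta sf_s.\tag{8}$$

For $s'>s$, the pair $(A_s,X_{s'})$ has the same law as $(A_s,X_s)$. Also $\operatorname{tr}(A_sM_{s'})\le\Phi(A_s,X_{s'})+\operatorname{cost}(\gamma_{s'}^\dagger)$. Taking expectations and using (8),
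$$\mathbb E\operatorname{tr}(V_s^{-1}M_{s'})\le f_s+(s'/s)f_{s'}.\tag{9}$$

Let $I_l=[2^l,2^{l+1})$, $F_l=\sum_{s\in I_l}f_s$ and $u=2^{l+1}$. We have $V_u\succeq V_s$ for $s\in I_l$. Averaging (9) over $s\in I_l$ and summing over $s'\in I_{l+1}$ gives
$$\mathbb E\sum_{s'\in I_{l+1}}\operatorname{tr}(V_u^{-1}M_{s'})\le2F_l+4F_{l+1}.$$

By Lemma A.3, $f_s\le C\,\mathbb E\operatorname{tr}(V_s^{-1}H_s)$. Moreover $\operatorname{tr}(V_s^{-1}H_s)\le P^2/\lambda\le1$, so this trace is at most $2\log(\det V_{s+1}/\det V_s)$. Telescope, apply the AM–GM and Jensen inequalities, and use $H_s\preceq4M_s$:
$$F_{l+1}\le C\,\mathbb E\log\frac{\det V_{2u}}{\det V_u}\le2Cd\log\Big(1+\frac{8(F_l+F_{l+1})}d\Big).$$

For $0<\epsilon\le1$ we have $\log(1+x)\le\epsilon x+\log(1/\epsilon)$. A small universal $\epsilon$ gives $F_{l+1}\le(F_l+F_{l+1})/4+Cd$. Since $F_0\le C$, induction gives $F_l\le Cd$ for every $l$.

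The first claim now follows from (8), because $\sum_{s\le n}sf_s\le\sum_{l\le m}2^{l+1}F_l\le Cdn$. For the second, note that $A\preceq A_s$ for $s\in I_{m-1}$. Hence
$$\mathbb E\,\Phi(A,X)\le\frac2n\sum_{s\in I_{m-1}}\eta sf_s\le2\eta F_{m-1}\le C\eta d.\qquad∎$$

**Proof of Lemma A.5.** Let $J=\lambda I+\sum_sH(a_s;\theta^*)$. Lemma A.2(c) gives $V\preceq2J$.

The score $U=-\nabla\ell_m(\theta^*)$ is a sum of independent centered vectors, and its covariance is $\preceq J$. Each summand has $J^{-1}$-norm at most $2P/\sqrt\lambda\le1/d$. Put $\tilde U=U+\lambda(\theta_0-\theta^*)$ and $\Gamma=\|\tilde U\|_{J^{-1}}$. Then $\|\tilde U-U\|_{J^{-1}}\le1$. Expanding the moments of the sum gives $\mathbb E\Gamma^2\le Cd$ and $\mathbb E\Gamma^4\le Cd^2$.

The gradient of the objective in (3) at $\theta'$ is $\bar J\xi-\tilde U$, where $\bar J$ is the average Hessian on the segment from $\theta^*$ to $\theta'$. By Lemma A.2(c), $\bar J$ is within a factor $e^{\pm2P\rho}$ of $J$. Since $\theta^*$ is feasible, $\langle\xi,\bar J\xi-\tilde U\rangle\le0$. So $\|\xi\|_J\le2\Gamma$, which proves the first claim.

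Next we linearize $\xi$.

- If $\theta'$ is interior, then $\xi=\bar J^{-1}\tilde U$, so $\|\xi-J^{-1}\tilde U\|_J\le3P\rho\Gamma$.
- If $\theta'$ is on the boundary, then $\|\xi\|\ge\rho/4$, so $2\Gamma\ge\|\xi\|_J\ge\sqrt\lambda\rho/4=d$. Hence $\|\xi-J^{-1}\tilde U\|_J\le3\Gamma\le6\Gamma^2/d$.

Since $P^2\rho^2d\le1$, we conclude that
$$\xi=J^{-1}U+\xi_{\rm rem},\qquad\mathbb E\|\xi_{\rm rem}\|_J^2\le C.$$

For fixed $y\ne0$, put $Y=y^\top J^{-1}U/\|y\|_{J^{-1}}$. Then
$$|\langle\xi,y\rangle|\le\sqrt2\,\big(|Y|+\|\xi_{\rm rem}\|_J\big)\|y\|_{V^{-1}},\qquad\mathbb EY^2\le1 .$$
This proves the second claim.

If $\Lambda=d$, the third claim follows from $\zeta_j\le\|\xi\|_V$. Otherwise let $u=\sqrt\Lambda\in[1,d]$. The summands of $Y$ are bounded by $1/d$, and $e^x\le1+x+x^2$ on $[-1,1]$. Hence $\mathbb Ee^{\pm uY}\le e^{u^2}$. Using $Y^2\le3e^{u|Y|/2}$ and $\mathbf 1\{|Y|>4u\}\le e^{u(|Y|-4u)/2}$, we get
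$$\mathbb E\big[Y^2\mathbf 1\{|Y|>4u\}\big]\le6e^{-\Lambda}\le6K/N .$$
Apply this to the $2N$ vectors $y_{jk}$. It gives $\mathbb E\operatorname{top}((\max_kY_{jk}^2)_j)\le16K\Lambda+12K$. The remainder $\xi_{\rm rem}$ adds at most $CK$. ∎

**Proof of Lemma A.6.** Primes refer to $\theta'$. By the definition of $\Xi$, we have $\varepsilon(S)\le\Xi+G(S)/20$ for all $S$, and $\varepsilon(S^*)\le\Xi$. Put $r=R'-R$ and $f_j=\delta_j+b_j-\log(1+b_j)$. Direct substitution gives
$$\log(v_j'/v_j)=f_j-\beta_j'r,\qquad v_j|f_j-\bar\delta|\le\varepsilon_j.\tag{10}$$

*Step 1: the optimal revenue.* Suppose $r\ge0$. By (10) and $e^x\ge1+x$,
$$R-G(S')=\sum_{j\in S'}v_j'e^{-f_j+\beta_j'r}\ge R'-2\varepsilon(S')-|\bar\delta|R'+r(Z'-1).$$
Hence $rZ'\le2\Xi+|\bar\delta|R'$.

Suppose instead $r<0$. Then
$$R'\ge v'(S^*)\ge R-\varepsilon(S^*)-|\bar\delta|R+|r|(Z-1)/2 .$$
Hence $|r|Z/2\le\Xi+|\bar\delta|R$. In both cases Lemma A.2(a) gives
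$$|r|\le2\Xi+4|\bar\delta|/L_0.\tag{11}$$

*Step 2: the gaps.* Let $v_\circ$ be the smallest score in $S^*$, and let $\beta_\circ$ be the sensitivity of that item. Put $\mu=e^{\bar\delta-\beta_\circ r}$ and $\tilde v_j=v_j'/\mu$. Then
$$\log(\tilde v_j/v_j)=(f_j-\bar\delta)-(\beta_j-\beta_\circ)r-\beta_jb_jr .$$
This quantity lies in $[-1,1]$, and $|\beta_jb_j|\le\rho\le1/R$.

If $v_j\in[v_\circ/2,2v_\circ]$, Lemma A.2(b) gives $|\beta_j-\beta_\circ|\le3/R$. Otherwise $v_j\le2|v_j-v_\circ|$, and we use $|\beta_j-\beta_\circ|\le1$. In either case
$$|\tilde v_j-v_j|\le2\varepsilon_j+8|r|v_j/R+4|r|\,|v_j-v_\circ| .$$

Sum this over $S\triangle S^*$. Note that $\sum_{S\triangle S^*}|v_j-v_\circ|=G(S)$ and $v(S)\le R$. With $\tilde G(S)=\tilde v(S^*)-\tilde v(S)$ and $E=4\Xi+16|r|$, we obtain
$$|\tilde G(S)-G(S)|\le E+\big(\tfrac1{10}+4|r|\big)G(S).$$
In particular $-E\le\min\tilde G\le0$. Now $G'(S)=\mu(\tilde G(S)-\min\tilde G)$, and both $|r|$ and $|\mu-1|$ are $O(c_0)$. So for small $c_0$,
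$$|G'(S)-G(S)|\le4E+G(S)/4 .$$

*Step 3: the prices.* We have $\tau_j^{\theta'}=\beta_jr-b_j/(1+b_j)$, so $(\tau_j^{\theta'})^2\le2r^2+3b_j^2$. Also $2R|r|\le10P^3\rho\le1$. Therefore
$$\sum_{j\in S}v_j(\tau_j^{\theta'})^2\le|r|+3\Xi+\tfrac3{20}G(S).$$
Since $\frac14+\frac3{20}<\frac12$, Steps 2 and 3 together with (11) prove the lemma. ∎

**Proof of Lemma A.7.** Apply Lemma A.6 at the fresh context $X$, with $\bar\delta=\langle\xi,\bar z\rangle$. Write $g_j=g_j(A)$, $\Phi=\Phi(A,X)$ and $\nu_j=\hat w_j\zeta_j^2/(\eta nL_0^2)$. Fix $\epsilon=\min\{1/70,1/(6C_1)\}$, and take $c_0\le\epsilon/2$.

By (4), $\hat w_j\|y_{jk}\|_A^2\le g_j+k\hat v_j$. Also $V^{-1}=2A/(\eta n)$ and $\hat v_j\le2\hat w_j/L_0$. Hence
$$\hat v_j^2\langle\xi,y_{jk}\rangle^2\le8\nu_j(g_j+k\hat v_j).\tag{12}$$

We have $\langle\xi,y_{j0}-y_{j1}\rangle=b_j\beta_j/\hat\beta_j$. If $g_j\le\hat v_j$, then (12) gives $v_jb_j^2\le C\nu_j$. If $g_j>\hat v_j$, then $v_jb_j^2\le2(P\rho)^2g_j$. In both cases
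$$v_jb_j^2\le\epsilon^2g_j/2+C\nu_j .$$

Next, $\delta_j-\bar\delta=\langle\xi,y_{j0}\rangle+b_j\tau_j^{\hat\theta}$. By (12) and the AM–GM inequality,
$$v_j|\delta_j-\bar\delta|\le\epsilon g_j+C\nu_j/\epsilon+\epsilon v_j(\tau_j^{\hat\theta})^2+v_jb_j^2/\epsilon .$$
Combining the last two displays,
$$\varepsilon_j\le2\epsilon g_j+\epsilon v_j(\tau_j^{\hat\theta})^2+C\nu_j/\epsilon .$$

For every $S$, (5) and the definition of $\mathcal E$ give
$$g(S)\le\hat Z\Phi+\hat G(S)\le\hat Z\Phi+\tfrac32G(S)+\mathcal E(\hat\theta),\qquad\sum_{j\in S}v_j(\tau_j^{\hat\theta})^2\le\tfrac12G(S)+\mathcal E(\hat\theta).$$
Since $\frac72\epsilon\le\frac1{20}$, it follows that
$$\Xi\le2\epsilon\hat Z\Phi+3\epsilon\mathcal E(\hat\theta)+C\operatorname{top}(\nu)/\epsilon.\tag{13}$$

By Lemma A.2(b), every $j\notin\hat S$ has $\hat w_j\le e^4\hat Z/K$. So Lemma A.5 gives, conditionally on the design and $X$,
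$$\mathbb E\frac{\operatorname{top}(\nu)}Z\le\frac C{\eta nL_0^2}\,\mathbb E\Big[\frac1{\hat Z}\sum_{j\in\hat S}\hat w_j\zeta_j^2+\frac{\operatorname{top}((\zeta_j^2)_j)}K\Big]\le\frac{C\Lambda}{\eta nL_0^2}.$$
Under the same conditioning, Lemma A.5 and (6) give $\mathbb E\bar\delta^2\le C\hat Z\Phi/(\eta n)$. Hence
$$\mathbb E\frac{|\bar\delta|}{ZL_0}\le C\sqrt{\frac\Phi{\eta nL_0^2}}\le C\Big(\Phi+\frac1{\eta nL_0^2}\Big).$$
Insert these two bounds and (13) into Lemma A.6. The lemma follows from $3\epsilon C_1\le1/2$ and Lemma A.4. ∎

## B Proof of Theorem 4.2 (Logarithmic Upper Bound)

In this appendix, $c_*$ and $C_*$ denote positive constants that may depend on the instance. They do not depend on $T$, on the epoch, or on the successful pilot estimate. Define the margin of a context by
$$\Delta(X)=\min_{i,j:\,x_i\ne x_j}\frac{|\log v_i-\log v_j|}{\|x_i-x_j\|},\qquad\min\emptyset=\infty .$$

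**Lemma B.1 (Margin).** For almost every $\psi^*$, $\mathbb P(\Delta(X)\le h)\le C_*h$ for all $h>0$.

**Lemma B.2 (Information).** For almost every $\psi^*$, there is $r_0>0$ such that $\mathbb E_XH(\hat a;\hat\theta)\succeq c_*I$ whenever $\|\hat\theta-\theta^*\|\le r_0$.

Fix a $\psi^*$ for which both lemmas hold.

**Lemma B.3 (Quadratic regret).** Let $h=\|\hat\theta-\theta^*\|+\|A_s\|$. Given the past, the expected regret of round $s$ is at most $C_*\min\{1,h^2\}$.

**Lemma B.4 (Minimal exploration).** For every $\hat\theta\in\mathcal B$, an epoch of length $n$ has $\mathbb E\|V^{-1}\|\le C_*/\sqrt n$.

We deduce the theorem. Let $\xi_m=\hat\theta_m-\theta^*$, and suppose first that $\|\xi_m\|\le r_0$. The greedy offer is played with probability $1/3$, independently in each round. So $V_s$ dominates $I$ plus a sum of $s-1$ bounded i.i.d. positive semidefinite matrices, each with mean $\succeq c_*I$. Matrix Chernoff gives
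$$\mathbb E\|V_s^{-1}\|^2\le C_*/s^2,\qquad\text{hence}\qquad\mathbb E\|A_s\|^2\le C_*/n_m.\tag{14}$$

For any value of $\xi_m$, Lemma A.5 gives $\mathbb E\|\xi_{m+1}\|^2\le Cd\,\mathbb E\|V^{-1}\|$. With Lemma B.4, this gives $\mathbb E\|\xi_m\|^2\le C_*/\sqrt{n_m}$ for all $m$. Now use (14) when $\|\xi_m\|\le r_0$ and Lemma B.4 otherwise. By Markov's inequality,
$$\mathbb E\|\xi_{m+1}\|^2\le\frac{C_*}{n_m}+\frac{C_*}{\sqrt{n_m}}\,\mathbb P(\|\xi_m\|>r_0)\le\frac{C_*}{n_m}.$$

In Lemma B.3 we have
$$\min\{1,h^2\}\le C_*\|\xi_m\|^2+2\|A_s\|^2\,\mathbf 1\{\|\xi_m\|\le r_0\}.$$
Each round of epoch $m$ therefore has expected regret at most $C_*/n_m$, and the whole epoch has regret at most $C_*$. There are at most $1+\log_2T$ epochs. Initialization and its failure event add $P(T_0+1)\le C_*\log T$. ∎

### B.1 Proofs for Technical Lemmas

**Proof of Lemma B.1.** We use the Hardy–Littlewood maximal theorem (Rudin, 1987): if $\mu$ is a finite Borel measure on $\mathbb R^d$, then $\sup_{r>0}\mu(B(\psi,r))/r^d<\infty$ for almost every $\psi$.

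The sensitivities $\beta_i$ do not depend on $\psi^*$. For each context define
$$F_X(\omega)=\omega+\phi^*\operatorname{top}\Big(\big(e^{\langle\omega,x_i\rangle-1}/\beta_i\big)_{i\le N}\Big).$$
On the ball $\{\|\omega\|\le P+2\}$, this map is Lipschitz with a constant $L$ that does not depend on $X$.

For $x_i\ne x_j$, let $\Pi_{ij}$ be the hyperplane $\{\omega:\langle\omega,x_i-x_j\rangle=\log(\beta_i/\beta_j)\}$. Restrict $(d-1)$-dimensional volume on $\Pi_{ij}$ to that ball, sum over the pairs, and push the sum forward by $F_X$. Call the result $\mu_X$. Then $\mu=\mathbb E\mu_X$ is a finite measure that does not depend on $\psi^*$.

Given $\psi^*$ and $X$, put $\omega=\psi^*-R\phi^*$. Then $\|\omega\|\le P$ and $v_i=e^{\langle\omega,x_i\rangle-1}/\beta_i$. Consequently $F_X(\omega)=\psi^*$, and $\Delta(X)$ is the distance from $\omega$ to the nearest $\Pi_{ij}$.

Suppose $\Delta(X)\le h\le1$. Then some $\Pi_{ij}$ contains a $(d-1)$-dimensional ball of radius $h$ that lies within distance $2h$ of $\omega$. So $\mu_X(B(\psi^*,3Lh))\ge c_*h^{d-1}$. By Markov's inequality,
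$$\mathbb P(\Delta(X)\le h)\le\frac{\mu(B(\psi^*,3Lh))}{c_*h^{d-1}}.$$
By the maximal theorem, this is at most $C_*h$ for almost every $\psi^*$. The case $h>1$ is trivial. ∎

**Proof of Lemma B.2.** For $x\in\operatorname{supp}\mathcal D$, let $\beta(x)=\langle\phi^*,x\rangle$ and $v_x(B)=e^{\langle\psi^*,x\rangle-1-\beta(x)B}/\beta(x)$. Let $\varrho(x)$ solve $B=Kv_x(B)$. This is the optimal revenue when all items have feature $x$.

Since $d\ge2$ and $\sigma_0>0$, the support contains linearly independent vectors $x,x'$. Move $\psi^*$ in a direction orthogonal to $x'$ but not to $x$. This leaves $\varrho(x')$ fixed and changes $\varrho(x)$ strictly monotonically. By Fubini's theorem, $\varrho$ is nonconstant on the support for almost every $\psi^*$. Fix such a $\psi^*$ that also satisfies Lemma B.1.

Suppose $u=(u_1,u_2)$ satisfies $u^\top\mathbb E[H((S^*,p^*);\theta^*)]u=0$. Use (2) and $z_0=0$. Almost surely,
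$$\langle u_1,x_i\rangle=(R+1/\beta_i)\langle u_2,x_i\rangle\qquad\text{for all }i\in S^*.\tag{15}$$
Every context in $(\operatorname{supp}\mathcal D)^N$ is a limit of contexts that satisfy (15) with one common set $S^*$. Since $R$ is continuous in the context, (15) holds at the limit for some optimal assortment.

Fix $x$ in the support. The context $(x,\dots,x)$ gives (15) for $x$ with $R=\varrho(x)$.

Now choose $x'$ in the support with $\varrho(x')\ne\varrho(x)$. Name the two vectors $x^-,x^+$ so that $\varrho(x^-)<\varrho(x^+)$. Consider the context with one copy of $x^+$ and $N-1$ copies of $x^-$. For $B\in[\varrho(x^-),\varrho(x^+)]$ we have $Kv_{x^-}(B)\le B\le Kv_{x^+}(B)$, and at least one inequality is strict. On this interval the right side of (1) is therefore $v_{x^+}(B)+(K-1)v_{x^-}(B)$.

Because $K\ge2$, this expression exceeds $B$ at the left endpoint and is below $B$ at the right endpoint. So $R$ lies strictly between the endpoints, and every optimal assortment contains both types.

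Thus (15) holds for $x$ with two different values of $R$. This forces $\langle u_1,x\rangle=\langle u_2,x\rangle=0$. The support spans $\mathbb R^d$, so $u=0$. The expected information at $\theta^*$ is therefore positive definite.

By Lemma B.1, $\Delta(X)>0$ almost surely. For such $X$, the multiset of features in $\hat S$ is constant for $\hat\theta$ near $\theta^*$. By bounded convergence, $\mathbb E_XH(\hat a;\hat\theta)$ is continuous at $\theta^*$, which finishes the proof. ∎

**Proof of Lemma B.3.** The regret is at most $P$, so we may assume $h<1/(8P^2)$. Since $\|y_{j1}\|\le2P$ and $\hat\beta_j\le2$, we have $\hat w_j\|y_{j1}\|_{A_s}^2<\hat v_j$. So no item is probed.

All offered prices then have $|\tau_j|\le C_*h$. The offered set $S$ satisfies, by (7) and Lemma A.2(d),
$$G(S)\le\hat G(S)+C_*h\le\hat G(S^\dagger)+C_*h\le g(S^\dagger)+C_*h\le C_*h.$$

The index of item $j$ is $\hat v_j+g_j=\hat v_j(1+\hat\beta_j\|y_{j0}\|_{A_s}^2)$. Hold $R$, $\hat R$ and $\bar z$ fixed, and view the two quantities
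$$\log(\hat v_j/v_j),\qquad\log\big(1+\hat\beta_j\|y_{j0}\|_{A_s}^2\big)$$
as functions of $x_j$ on the convex set $\{x:\|x\|\le1,\ \langle\phi^*,x\rangle\ge L_0\}$. Differentiating the explicit formulas shows that both gradients have norm at most $C_*h$. For the first we use $|\hat R-R|\le5P^2h$.

Consequently, if $\Delta(X)>C_*h$, then $v$, $\hat v$ and $\hat v+g$ order distinct features in the same way. The sets $\hat S$ and $S^\dagger$ are then both optimal, and they differ only in copies of one feature vector. So every hybrid has $G(S)=0$.

By Proposition 3.1, the regret is at most $C_*h^2+C_*h\,\mathbf 1\{\Delta(X)\le C_*h\}$. The context is independent of $h$, so Lemma B.1 finishes the proof. ∎

**Proof of Lemma B.4.** For $k\in\{0,1\}$, use in (5) a proposal that contains item 1 with flag $k$. Its cost is at most $2P$, and $\hat w_1/\hat Z\ge c_*$. Together with (6), this gives
$$\|z_{1k}\|_A^2\le2\|y_{1k}\|_A^2+2\|\bar z\|_A^2\le C_*(\Phi(A,X)+1).$$
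The vectors $(0,x_1)=\hat\beta_1(z_{10}-z_{11})$ and $(x_1,0)=z_{10}+\hat p_1(0,x_1)$ obey the same bound. Average over $X$, and use Assumption 2.3 and Lemma A.4. This gives $\sigma_0\,\mathbb E\operatorname{tr}A\le C_*$. Finally, $V^{-1}=2A/(\eta n)$ and $\eta n\ge c_*\sqrt n$. ∎

## C Proof of Theorem 4.3 (Worst-Case Lower Bound)

**Construction.** Let $D=d-1$ and $\epsilon=c_2/\sqrt T$, where $c_2\le1/2$ is a small universal constant. Draw $\omega$ and all the vectors $s_{ti}$ independently and uniformly from $\{\pm1\}^D$. Set
$$x_{ti}=\Big(\frac1{\sqrt2},\frac{s_{ti}}{\sqrt{2D}}\Big),\qquad\psi^*=(0,\sqrt{2D}\,\epsilon\omega),\qquad\phi^*=(\sqrt2L_0,0).$$
Then $\beta_i=L_0$ and $\alpha_i=\epsilon\langle\omega,s_i\rangle$, with $|\alpha_i|\le D\epsilon\le1/2$. The assumptions hold with $\sigma_0=1/(2d)$. It suffices to bound the regret averaged over $\omega$.

**Reduction to average utilities.** Enlarge $S_t$ to size $K$ and price it optimally. This only increases the revenue.

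The best revenue of a set $S$ of size $K$ is $f(y_S)/L_0$, where
$$y_S=\log\Big(\frac1K\sum_{i\in S}e^{\alpha_i}\Big),\qquad f(y)e^{f(y)}=Ke^{y-1}.$$
For $y\ge-1/2$ we have $f\ge1/6$, and so $f'=f/(1+f)\ge1/7$. Jensen's inequality and Hoeffding's lemma give $0\le y_S-\alpha(S)/K\le D^2\epsilon^2/2$. Hence
$$\mathrm{reg}_t\ge\frac1{7L_0}\Big[\frac{\operatorname{top}(\alpha)}K-\frac{\alpha(S_t)}K-\frac{D^2\epsilon^2}2\Big].\tag{16}$$

**The oracle.** Let $b=\min\{D,\lfloor\log_2(N/K)\rfloor\}$. Then $b\ge1$ and $b\ge c\Lambda$. Form $K$ disjoint groups of $2^b$ items. Split the $D$ coordinates into $b$ blocks, each of size at least $D/(2b)$.

In each group run a knockout tournament, whose $l$-th stage compares the contributions of block $l$ to $\langle\omega,s_i\rangle$. The blocks are independent. So the winner's contribution from block $l$ is distributed as the maximum of two independent Rademacher sums over that block. By Khintchine's inequality, its mean is at least $c\sqrt{D/b}$. Summing over blocks and averaging over groups,
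$$\mathbb E\operatorname{top}(\alpha)/K\ge c_3\,\epsilon\sqrt{D\Lambda}$$
for a universal $c_3>0$.

**The seller.** Flipping one coordinate of $\omega$ changes every utility by at most $2\epsilon$. By Hoeffding's lemma, the resulting Kullback–Leibler divergence is at most $2\epsilon^2$ per round, whatever the offer. By Pinsker's inequality, the two laws of the history are within total variation $\epsilon\sqrt T=c_2$.

Let $\mu$ be the posterior mean of $\omega$ before round $t$. The quantity $\mathbb E|\mu_j|$ equals the total variation distance between the laws of the history given $\omega_j=1$ and given $\omega_j=-1$. Hence $\mathbb E\|\mu\|^2\le\sum_j\mathbb E|\mu_j|\le c_2D$.

Given $\mu$, the fresh variables $Y_i=\langle\mu,s_i\rangle$ satisfy $|Y_i|\le\sqrt D\|\mu\|$. For every $u>0$ they also satisfy
$$\mathbb E\,e^{u\operatorname{top}(Y)/K}\le\frac1K\sum_i\mathbb Ee^{uY_i}\le\frac NKe^{u^2\|\mu\|^2/2}.$$
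These two bounds give $\mathbb E[\operatorname{top}(Y)/K\mid\mu]\le\sqrt{2\Lambda}\,\|\mu\|$. Given the past and $X_t$, the offer is independent of $\omega$. So
$$\mathbb E\,\alpha(S_t)/K=\epsilon\,\mathbb E\,Y(S_t)/K\le\epsilon\sqrt{2c_2D\Lambda}.$$

Finally, $T\ge d^3$ gives $D^2\epsilon^2\le c_2\epsilon\sqrt D$. For small $c_2$, (16) yields $\mathbb E\,\mathrm{reg}_t\ge c\,\epsilon\sqrt{D\Lambda}/L_0$. Summing over $t$ proves the theorem. ∎

## D Proof of Theorem 4.4 (Logarithmic Lower Bound)

Here $c_*$ depends only on $K$ and $L_0$. For $\theta=(\psi,\phi)$, put
$$\theta_t=(\psi,(1+h_t)\phi),\qquad h_t=\frac1{\sqrt{2(K+2)t}}.$$
Suppose that both $\theta$ and $\theta_t$ satisfy Assumption 2.2.

**No offer is good for both parameters.** Under either parameter we have $v_i\ge c_*$ and $w_i\le1$. For all real $\tau$, we have $e^{-\tau}\le e^2+\chi(\tau)$ and $\chi(\tau)\ge c\min\{1,\tau^2\}$. Put $\Sigma=\sum_{i\in S}\chi(\tau_i)$. Proposition 3.1 bounds the regret of a nonempty offer from below by
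$$c_*\frac\Sigma{1+\Sigma}\ge c_*\min\Big\{1,\max_{i\in S}\tau_i^2\Big\}.$$
The empty offer has regret at least $c_*$.

By (1), $p_i^{\theta_t}=p_i^\theta/(1+h_t)$. Also $p_i^\theta\ge1$. So any offered price has $|\tau_i|\ge L_0h_t/4$ under one of the two parameters. Every offer therefore has regret at least $c_*/t$ under $\theta$ or under $\theta_t$.

**The parameters cannot be distinguished.** Fix an offer. For $s\in[0,h_t]$, let $q(s)$ be the choice distribution under $(\psi,(1+s)\phi)$. This is an exponential family with statistic $\beta_i^\theta p_i$, taken to be $0$ for $i=0$. With $\alpha_0^\theta=0$,
$$(1+s)\beta_i^\theta p_i=\alpha_i^\theta-\log q_i(s)+\log q_0(s).$$
The variance of the statistic is thus at most $2+2\sum_iq_i\log^2q_i\le2(K+2)$, whatever the prices. The divergence per round is at most $(K+2)h_t^2$. By Pinsker's inequality, the laws of the first $t$ rounds are within total variation $1/2$.

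Let $\varphi_{t,T}(\theta)=\mathbb P_\theta(\mathrm{reg}_t\ge c_*/t)$ under the policy for horizon $T$. The last two paragraphs give
$$\varphi_{t,T}(\theta)+\varphi_{t,T}(\theta_t)\ge1/2.\tag{17}$$

**Integration.** Let $B$ be the set of parameters with $\mathcal R_T=o(\log T)$, and suppose its Lebesgue measure $|B|$ is positive. Put $B_t=\{\theta\in B:\theta_t\in B\}$. Dilations act continuously on $L^1$, so $|B_t|\to|B|$.

Integrate (17) over $B_t$. The map $\theta\mapsto\theta_t$ has Jacobian at least 1, so $\int_B\varphi_{t,T}\ge|B_t|/4$. Define
$$\Psi_T(\theta)=\frac1{\log T}\sum_{t\le T}\frac{\varphi_{t,T}(\theta)}t .$$
Then $\liminf_T\int_B\Psi_T\ge|B|/4$.

On the other hand, for $T\ge3$ we have $\Psi_T\le2$ and $\Psi_T\le\mathcal R_T/(c_*\log T)$. The latter tends to zero on $B$. Bounded convergence gives $\int_B\Psi_T\to0$, a contradiction. ∎
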